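# Gaussian Flow Matching along Eigenvectors: A Short Proof of the Commutation Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_0, X_1$ be independent centred Gaussian vectors with positive-definite covariances $\Sigma_0, \Sigma_1$. Interpolate them by $X_t = a(t)X_0 + b(t)X_1$, with $C^1$ scalar coefficients that never vanish together. A theorem of Noogram Labs states that the resulting flow-matching map $T_1$ does not depend on $(a,b)$, and that four conditions are equivalent: $\Sigma_0$ and $\Sigma_1$ commute; $T_1$ is symmetric; $T_1$ is the quadratic-cost optimal-transport map; $T_1 = \Sigma_1^{1/2}\Sigma_0^{-1/2}$. In dimension at least two they hold only on a null set of covariance pairs. We give a short proof of the whole theorem. Its only analytic step is to check that a particle started at an eigenvector of $\Sigma_1\Sigma_0^{-1}$, with eigenvalue $\lambda$, is rescaled by the number $\sqrt{a^2+\lambda b^2}$. We never change coordinates in the flow, and we never differentiate or integrate a matrix square root or logarithm.

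## 1 Introduction

*In one sentence: $d$ explicit trajectories determine the Gaussian flow, and the theorem can be read off from them.*

Flow matching [Lip+23], rectified flow [LGL23] and stochastic interpolants [AV23; ABV23] carry one law to another by integrating an averaged velocity field. Optimal transport does so at least cost [Bre91], and for Gaussians its map is explicit [OP82; BJL19]. Theorem 1 of [Noo26] says exactly when the two maps agree for independent nondegenerate Gaussians. Its proof derives schedule-independence from the flatness of a matrix-valued connection. It then integrates along one convenient path, using a matrix logarithm, to reach $T_1=(\Sigma_1\Sigma_0^{-1})^{1/2}$.

Much of the statement appears elsewhere. For the linear schedule, optimality is proved for a standard Gaussian source in [Ban+24] and for commuting covariances in [HCD25], where its failure in general is also noted. For the same schedule, Mena, Kuchibhotla and Wasserman [MKW25, Proposition 1] give the formula

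$$T_1=\Sigma_0^{1/2}\,C^{1/2}\,\Sigma_0^{-1/2},\qquad C=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2},\tag{1}$$

and remark on the commutation criterion. The simplest earlier route we know is *whitening*, which Peyré [Pey25] applies to general scalar schedules. One conjugates the flow so that the source covariance becomes $I$, verifies that the matrix square root $(a^2I+b^2C)^{1/2}$ solves the new equation, and conjugates back. The criterion is then extracted from (1).

**Contributions.**

1. One scalar derivative (Lemma 1) replaces the flatness argument, and also the three steps of whitening. It handles every admissible schedule at once and makes formula (1) unnecessary.
2. A one-line cancellation shows that $T_1=\Sigma_1^{1/2}\Sigma_0^{-1/2}$ forces $T_1$ to be symmetric (Section 4.6). The cycle in [Noo26] takes its implication out of this condition from a lemma that already assumes commutation, so this step needed an argument.

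**What is new, and what is borrowed.** The theorem and the closed form are known, and we claim only a shorter derivation. Lemma 1 is what the whitening formula says about a single eigenvector. Our point is that this special case can be checked directly and already implies the theorem. The eigenbasis we use is classical [HJ13, Section 7.6]. Tsimpos, Sharp and Marzouk [TSM26] use it for a different, noise-corrected interpolant, and obtain the same optimality criterion for that interpolant. Commuting covariances are treated one direction at a time in [Cla+26]. The idea of squaring $T_1$ to pass from symmetry to commutation comes from [Noo26, Proposition 2, Step 3].

## 2 Setup

*In one sentence: we fix the schedules, the two maps, and the two textbook facts on which the proof rests.*

Let $X_0\sim\mathcal N(0,\Sigma_0)$ and $X_1\sim\mathcal N(0,\Sigma_1)$ be independent in $\mathbb R^d$, with $\Sigma_0,\Sigma_1$ symmetric positive definite (SPD).

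**Schedules.** A pair of $C^1$ functions $a,b\colon[0,1]\to\mathbb R$ is an *admissible schedule* if

$$a(0)=b(1)=1,\qquad a(1)=b(0)=0,\qquad (a(t),b(t))\neq(0,0)\ \text{ for all }t.$$

The interpolant $X_t=aX_0+bX_1$ then has the SPD covariance $\Sigma_t=a^2\Sigma_0+b^2\Sigma_1$.

**The two maps.** Let $\Phi_t$ be the flow of the velocity field $v(x,t)=\mathbb E[\dot X_t\mid X_t=x]$. The *flow-matching map* is $T_1=\Phi_1$. The *optimal-transport map* for the quadratic cost is the symmetric matrix [OP82; BJL19]

$$T_{\rm OT}=\Sigma_0^{-1/2}\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\bigr)^{1/2}\Sigma_0^{-1/2}.\tag{2}$$

The proof uses nothing about optimal transport beyond this formula.

**Notation and tools.** We write $[X,Y]=XY-YX$ and

$$M=\Sigma_1\Sigma_0^{-1}.$$

For an SPD matrix $S$, the powers $S^{\pm1/2}$ are the SPD ones, so $Sx=sx$ implies $S^{\pm1/2}x=s^{\pm1/2}x$. We use two standard facts.

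- *The spectral theorem.* A self-adjoint operator on a finite-dimensional inner-product space has a basis of eigenvectors, and two commuting ones have a common such basis.
- *Linear ODEs.* A linear equation with continuous coefficients has exactly one solution for each initial value.

## 3 Illustration: a pair solved by hand

*In one sentence: stretching along two oblique directions does not give a symmetric map.*

This example is not needed for the proof. Take

$$\Sigma_0=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}12&10\\10&11\end{pmatrix},\qquad M=\begin{pmatrix}6&10\\5&11\end{pmatrix}.$$

The eigenvectors of $M$ are $(2,-1)$ and $(1,1)$, with eigenvalues $1$ and $16$. By Lemma 1 below, every admissible schedule returns the first to its starting point and multiplies the second by $4$. This determines $T_1$, which we set beside (2):

$$T_1=\begin{pmatrix}2&2\\1&3\end{pmatrix},\qquad T_{\rm OT}=\frac1{\sqrt{51}}\begin{pmatrix}16&10\\10&19\end{pmatrix}.$$

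Both matrices satisfy $T\Sigma_0T^\top=\Sigma_1$. Their costs $\mathbb E|TX_0-X_0|^2$ are $12$ and $26-2\sqrt{51}\approx11.72$ respectively.

## 4 The Gaussian case: proof of the criterion

*In one sentence: $T_1$ has the eigenvectors of $M$ and the square roots of its eigenvalues.*

### 4.1 The velocity field

The pair $(\dot X_t,X_t)$ is centred and jointly Gaussian. By independence, its cross-covariance is $a\dot a\,\Sigma_0+b\dot b\,\Sigma_1=\frac12\dot\Sigma_t$. Gaussian conditioning therefore gives

$$v(x,t)=A_tx,\qquad A_t=\tfrac12\dot\Sigma_t\Sigma_t^{-1}.\tag{3}$$

So $\Phi_t$ is linear, and $t\mapsto\Phi_tx$ is the unique solution of $\dot x_t=A_tx_t$ with $x_0=x$.

### 4.2 The theorem

**Theorem 1** ([Noo26, Theorem 1]). *Let $\Sigma_0,\Sigma_1$ be SPD matrices of size $d\ge2$. All admissible schedules give the same map $T_1$, and these four conditions are equivalent:*

- (i) $[\Sigma_0,\Sigma_1]=0$;
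- (ii) $T_1=T_1^\top$;
- (iii) $T_1=T_{\rm OT}$;
- (iv) $T_1=\Sigma_1^{1/2}\Sigma_0^{-1/2}$.

*The pairs $(\Sigma_0,\Sigma_1)$ that satisfy them form a lower-dimensional, Lebesgue-null set. For every other pair, $T_1$ is non-symmetric and differs from $T_{\rm OT}$.*

**Hypotheses.** These are the hypotheses of [Noo26]. The schedule may be non-monotone or change sign, and eigenvalues may be repeated. We show that (i) implies both (iii) and (iv), that each of these implies (ii), and that (ii) implies (i).

### 4.3 Keystone: eigenvectors stay on their rays

**Lemma 1.** *If $Mx=\lambda x$ with $\lambda>0$, then $\Phi_tx=r_tx$, where $r_t=\sqrt{a(t)^2+\lambda b(t)^2}$.*

*Proof. Idea: substitute $r_tx$ into the equation.* By admissibility, $r_t$ is positive and $C^1$, with $r_0=1$. Put $w=\Sigma_0^{-1}x$, so that $\Sigma_0w=x$ and $\Sigma_1w=\lambda x$. Then $\Sigma_tw=r_t^2x$, and differentiating gives $\frac12\dot\Sigma_tw=r_t\dot r_tx$. Hence

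$$A_t(r_tx)=\tfrac12\dot\Sigma_t\,\frac{w}{r_t}=\dot r_tx .$$

So $r_tx$ is the trajectory that starts at $x$. $\square$

### 4.4 Schedule-independence

**Proposition 1.** *The map $T_1$ does not depend on the admissible schedule, and $T_1^2=M$.*

*Proof. Idea: Lemma 1 gives $T_1$ on a basis.* The matrix $M$ is self-adjoint and positive for the inner product $x^\top\Sigma_0^{-1}y$, because $\Sigma_0^{-1}M=\Sigma_0^{-1}\Sigma_1\Sigma_0^{-1}$ is SPD. It therefore has a basis of eigenvectors with positive eigenvalues. For each of them, Lemma 1 at $t=1$ reads

$$Mx=\lambda x\quad\Longrightarrow\quad T_1x=\sqrt\lambda\,x.\tag{4}$$

Both claims follow. $\square$

### 4.5 Forward direction: commuting covariances

**(i) ⇒ (iii) and (iv).** Take a common eigenbasis of $\Sigma_0$ and $\Sigma_1$, and let $x$ belong to it, with $\Sigma_0x=px$ and $\Sigma_1x=qx$. By (4) and (2), each of $T_1$, $T_{\rm OT}$ and $\Sigma_1^{1/2}\Sigma_0^{-1/2}$ multiplies $x$ by $\sqrt{q/p}$. The three matrices are therefore equal.

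### 4.6 The converse

**(iii) ⇒ (ii).** The matrix (2) is symmetric.

**(iv) ⇒ (ii).** Under (iv),

$$\Sigma_1^{1/2}\,T_1^\top\,\Sigma_0^{-1/2}=T_1^2=M=\Sigma_1^{1/2}\,T_1\,\Sigma_0^{-1/2}.$$

The outer equalities are substitutions of (iv), and the middle one is Proposition 1. Cancelling the invertible factors leaves $T_1^\top=T_1$.

**(ii) ⇒ (i).** If $T_1$ is symmetric, so is $T_1^2=M$. Thus $\Sigma_1\Sigma_0^{-1}=\Sigma_0^{-1}\Sigma_1$, and multiplying by $\Sigma_0$ on both sides gives (i).

### 4.7 The commuting pairs are a null set

Use the upper-triangular entries $p_{ij}$ of $\Sigma_0$ and $q_{ij}$ of $\Sigma_1$ as coordinates. The $(1,2)$ entry of $[\Sigma_0,\Sigma_1]$ is $(p_{11}-p_{22})\,q_{12}+f$, where $f$ is a polynomial that does not involve $q_{12}$. So a commuting pair lies either on the hyperplane $p_{11}=p_{22}$ or on the smooth graph $q_{12}=f/(p_{22}-p_{11})$. Both are hypersurfaces and have measure zero. This completes the proof of Theorem 1. $\square$

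## 5 Discussion

*In one sentence: what separates the two maps is the angle between the invariant rays.*

The flow always stretches space along $d$ fixed directions, which can be chosen orthogonal for the inner product $x^\top\Sigma_0^{-1}y$. The map $T_1$ is symmetric, and hence optimal, exactly when they can also be chosen orthogonal in the Euclidean sense.

**Edge cases.** For $d=1$, the same proof shows that all four conditions hold; only Section 4.7 needs $d\ge2$.

The argument also covers any $C^1$ path $\Sigma_t$ of SPD matrices from $\Sigma_0$ to $\Sigma_1$ inside their linear span, with the flow defined by (3). For $x\ne0$ and $w$ as in Lemma 1, we still have $\Sigma_tw=r_t^2x$, now with $r_t^2=w^\top\Sigma_tw/w^\top\Sigma_0w$. This recovers the path-independence in [Noo26, Proposition 1].

**Implications.** The proof of Lemma 1 shows that all the matrices $A_t$ share one eigenbasis. They therefore commute with one another for every admissible schedule, whether or not $\Sigma_0$ and $\Sigma_1$ commute. This is observed for one particular path in [Noo26], but Remark 2 there attributes the failure of optimality to a nonzero second Magnus term. That term is an integral of commutators $[A_s,A_t]$, so it always vanishes, and time-ordering plays no part in the asymmetry of $T_1$.

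**Limits.** Like the theorem it proves, the argument concerns independent nondegenerate Gaussian endpoints and scalar schedules. With correlated endpoints or matrix-valued schedules, $\Sigma_t$ can leave the span of $\Sigma_0$ and $\Sigma_1$, and we make no claim about those cases.
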